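# Domain Generalization via Nearest Neighbors: Sharp Multidomain Cover–Hart Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain generalization (DG) seeks a classifier that is trained on several source domains and works on a new one. Multidomain Discriminant Analysis (MDA) learns a kernel feature transformation and applies the 1-nearest neighbor rule (1NN) to the pooled sources, but its learning guarantees concern a different classifier. We determine what 1NN can guarantee given $m$ random domains of $n$ instances each. For a fixed transformation, the factor 2 of Cover and Hart becomes $n+1$: up to explicit continuity and covering terms, the prediction is no worse than the worst of $n$ independent labels. For constant posteriors in dimension at least two, this is sharp for every $m$ and $n$. When the pooled features have a density, we also find the exact limiting error as $m\to\infty$. We then construct a two-class problem with arbitrarily small Bayes error and domain discrepancy on which MDA, with hyper-parameters in a prescribed compact range, errs with probability close to one as $n\to\infty$ with $\log m=o(n)$. On that problem, no fixed non-constant Gaussian-kernel transformation makes 1NN asymptotically better than a coin toss. Finally, we analyze two repairs: measuring discrepancy in total variation, and using many more than $n$ neighbors.

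## 1 INTRODUCTION

Nearest neighbor classification is a standard way to turn a learned representation into a predictor. It is justified by a theorem of Cover and Hart (1967): on independent and identically distributed (i.i.d.) data, the limiting error of 1NN is at most twice the Bayes error. In many applications, however, data arrive in groups collected under different conditions, and the classifier must serve a group it has never seen. This is the problem of domain generalization (DG; Blanchard et al., 2011).

In the usual model of DG, $m$ source domains and one target domain are drawn independently from a distribution over domains, and $n$ labeled instances are observed from each source. Every source instance has the same marginal distribution as a target instance. Instances from the same domain are nevertheless dependent.

Kernel methods for DG look for features whose distribution varies little across domains (Muandet et al., 2013; Ghifary et al., 2017; Li et al., 2018). MDA (Hu et al., 2019) allows both the class priors and the class-conditional distributions to vary. It makes the classes compact and separated, penalizes a kernel measure called the average domain discrepancy, and classifies by 1NN. Hu et al. state excess risk and generalization bounds that vanish when $m,n\to\infty$ and $\log m/n\to0$. These bounds are for functions in a ball of a reproducing kernel Hilbert space (RKHS), so they do not cover 1NN. The authors also suspect that 1NN is the reason a pooled support vector machine often beats MDA on the VLCS benchmark.

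Existing nearest neighbor theory for dependent data does not fill this gap. Kulkarni and Posner (1995) need labels that are generated independently from a common posterior, and Holst and Irle (2001) give conditions under which the i.i.d. limit is recovered. In DG, the other features of a domain carry information about a label. This matters because those features also help decide which instance is nearest.

In this paper, we determine how far guarantees can be extended to the classifier that MDA uses. Our first contribution is a sharp multidomain version of the Cover–Hart theorem for a fixed transformation. Let $R^*$ be the Bayes error of the pooled distribution. For two classes, the classical bound $2R^*(1-R^*)$ splits into two different sharp bounds:

$$1-R^*-(1-2R^*)(1-R^*)^n\qquad\text{and}\qquad\frac{(n+1)R^*(1-R^*)}{1+(n-1)R^*}.$$

The first holds at finite $m$, up to terms that are absent when the posterior is constant. The second holds as $m\to\infty$ for a fixed problem with a pooled density. As $n$ grows with $R^*>0$, both tend to $1-R^*$, the error of the worst possible classifier.

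Our second contribution is an example on which MDA, with hyper-parameters in a prescribed compact range, reaches this worst possible error. It does so in the regime where the bounds of Hu et al. vanish. Lastly, we show what restores the classical guarantees.

Section 2 collects tools for nearest neighbors. Section 3 presents the multidomain bounds. Section 4 treats MDA and the two repairs, and Section 5 concludes. The remaining proofs and further related work are in the appendix.

## 2 PRELIMINARY ON NEAREST NEIGHBORS

Features lie in $\mathbb R^q$ and labels in $\mathcal Y=\{1,\dots,c\}$, with $c\ge2$. We break distance ties uniformly, using the augmented balls of Chaudhuri and Dasgupta (2014). Each training instance receives an independent mark $u$, uniform on $[0,1]$. Given a query $z$, pairs $(z',u)$ are ordered lexicographically by $(\|z'-z\|,u)$. The prediction $\hat Y(z)$ of 1NN is the label of the first instance.

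A *neighborhood* of $z$ is a set

$$D=\{(z',u):\ \|z'-z\|<r,\ \text{ or }\ \|z'-z\|=r\text{ and }u<\tau\},$$

where $r\in[0,\infty]$ and $\tau\in[0,1]$. For a finite measure $S$ on $\mathbb R^q\times\mathcal Y$, let $S(D,A)$ be the mass of marked instances in $D$ with label in $A$, and let $S(D)=S(D,\mathcal Y)$. These masses interpolate linearly between those of the open and closed balls. Hence $S(D)$ takes every value between zero and the total mass.

We use the Besicovitch differentiation theorem (Mattila, 1995, Corollary 2.14). It states that if $\nu$ is a finite Borel measure on $\mathbb R^q$ and $g\in L^1(\nu)$, then for $\nu$-almost every $z$ the $\nu$-average of $g$ over the ball $B(z,r)$ tends to $g(z)$ as $r\to0$. At a point of the support, small mass forces small radius. So if $\eta^S$ is the posterior of $S$, then for almost every $z$ under the feature marginal of $S$,

$$S(D,j)/S(D)\to\eta^S_j(z)\qquad\text{as }S(D)\downarrow0.\tag{1}$$

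At an atom, the small neighborhoods have radius zero and the ratio equals $\eta_j^S(z)$ exactly.

**Lemma 1.** *Suppose the training set consists of $M$ i.i.d. blocks of instances. Let $b(D)$ be the probability that a block meets $D$. Let $b(D,A)$ be the probability that it meets $D$ and its first instance has a label in $A$. If $b(D,A)\ge\theta\,b(D)$ for all neighborhoods $D$ contained in a neighborhood $D_0$, then*

$$\Pr(\hat Y(z)\in A)\ge\theta\,\big[1-(1-b(D_0))^M\big].$$

*Proof.* Fix a block and condition on the others. Let $D$ consist of the pairs in $D_0$ that precede all instances of the other blocks. Almost surely, the fixed block meets $D$ exactly when it contains the nearest neighbor and that neighbor lies in $D_0$. Given this event, the predicted label is in $A$ with probability at least $\theta$. As the block varies, these events partition the event that some block meets $D_0$. ∎

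## 3 MULTIDOMAIN COVER–HART BOUNDS

### 3.1 PROBLEM DEFINITION

A *domain* $\mathbb P$ is specified by class priors $\pi_j$ and class-conditional distributions $\mathbb P_j$. An *environment* is a distribution over domains.

**Assumption 1 (Two-stage sampling).** *The target $\mathbb P^0$ and the sources $\mathbb P^1,\dots,\mathbb P^m$ are drawn independently from the environment. Each source then supplies $n$ i.i.d. instances, and the test instance is drawn from $\mathbb P^0$.*

This is the model of Hu et al. (2019) with equal sample sizes, and our $n$ is their $\bar n$. Except in Theorem 4(a), the feature transformation is fixed, or learned on separate data. We write $Z\in\mathbb R^q$ for the transformed feature.

The test instance $(Z,Y)$ is independent of the source data and has the *pooled distribution* $\bar{\mathbb P}=\mathbb E\,\mathbb P$. Let $\eta(z)$ be the posterior of $\bar{\mathbb P}$. Then

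$$R^*=\mathbb E\big[1-\max\nolimits_j\eta_j(Z)\big]$$

is the least expected target error of a classifier that sees only $Z$. We study $R_{m,n}=\Pr(\hat Y(Z)\ne Y)$, where 1NN uses all $mn$ source instances.

### 3.2 FINITELY MANY DOMAINS

**Definition 1 (Worst-of-$n$ error).** For a probability vector $p$ on $\mathcal Y$, let $Y_1,\dots,Y_n$ be i.i.d. with law $p$, and set

$$\Phi_n(p)=1-\mathbb E\min_{i\le n}p_{Y_i}.$$

This is the error made by drawing $n$ labels and reporting the least probable one. In particular, $\Phi_1(p)=1-\sum_jp_j^2$ is the Cover–Hart limit.

The next lemma is the main inequality. It uses only the pooled distribution, although individual domains may differ from it arbitrarily.

**Lemma 2.** *Take the source samples as blocks. If $\bar{\mathbb P}(D,A)\ge\theta\,\bar{\mathbb P}(D)$ with $\theta\in[0,1]$, then $b(D,A)\ge\theta^n\,b(D)$.*

*Proof.* Assume $\theta>0$. For a domain $\mathbb P$, put $t=\mathbb P(D)$, $a=\mathbb P(D,A)$ and $x=1-t$. Its sample meets $D$ with probability $1-x^n$. With probability $(x+a)^n-x^n$, the sample meets $D$ and all its labels in $D$ belong to $A$. We claim that

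$$(x+a)^n-x^n-\theta^n(1-x^n)\ \ge\ n\theta^{n-1}(a-\theta t).\tag{2}$$

If $x\ge\theta$, this follows from $(x+a)^n-x^n\ge n\theta^{n-1}a$ and $1-x^n\le nt$.

If $x<\theta$, convexity gives $(x+a)^n\ge\theta^n+n\theta^{n-1}(x+a-\theta)$. Moreover, $x+a-\theta=(a-\theta t)+(1-\theta)x$. The left side of (2) therefore exceeds the right side by at least

$$n\theta^{n-1}(1-\theta)x-(1-\theta^n)x^n.$$

This is nonnegative because $1-\theta^n\le n(1-\theta)$ and $x^n\le\theta^{n-1}x$.

Now average (2) over $\mathbb P$. The right side has nonnegative mean by hypothesis. ∎

Write $p(A)=\sum_{j\in A}p_j$, and let $\mathrm{TV}(p,p')=\sup_A|p(A)-p'(A)|$ denote total variation distance.

**Theorem 1.** *Suppose a set of full pooled mass is partitioned into $N$ Borel cells of diameter at most $r$. Suppose also that $\mathrm{TV}(\eta(z),\eta(z'))\le\omega$ for all points of this set with $\|z-z'\|\le r$. Then for all $m,n\ge1$,*

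$$R_{m,n}\le\mathbb E\,\Phi_n(\eta(Z))+n\omega+\frac{N}{em}.\tag{3}$$

*If $\eta\equiv p$ is constant, then $R_{m,n}\le\Phi_n(p)$, with no condition on the support. The main term always satisfies*

$$\mathbb E\,\Phi_n(\eta(Z))\le1-(1-R^*)^{n+1}\le(n+1)R^*,\tag{4}$$

*and for $c=2$,*

$$\mathbb E\,\Phi_n(\eta(Z))\le1-R^*-(1-2R^*)(1-R^*)^n.\tag{5}$$

The proof is in Appendix A. For fixed $n$, the last two terms of (3) can be made to vanish as $m\to\infty$, uniformly over equicontinuous posteriors on a bounded set.

One might expect the main term also to improve with $m$, since the sample then contains more independent pieces. The next theorem shows that it does not. It describes every distribution that the predicted label can have.

**Theorem 2.** *Fix $m,n\ge1$, a probability vector $p$, and $q\ge2$. Over all environments with $\eta\equiv p$, the closure of the set of laws of $\hat Y(Z)$ is the set of probability vectors*

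$$\{\rho:\ \rho(A)\ge p(A)^n\ \text{ for all }A\subseteq\mathcal Y\},\tag{6}$$

*and $\sup R_{m,n}=\Phi_n(p)$. For $q=1$, the supremum is at least $\frac m{m+1}\Phi_n(p)$. These statements remain true if every domain must have class prior $p$ and a bounded density.*

The proof is in Appendix B. Taking $p=(1-R^*,R^*)$ shows that (5) is sharp. Splitting the mass $R^*$ equally among more and more classes shows that the first bound in (4) is the best one independent of $c$.

### 3.3 THE LIMIT OF MANY DOMAINS

The environments in Theorem 2 depend on $m$. For a fixed environment the answer is different, and it is governed by repeated features.

Let $(Z_i,Y_i)_{i\le n}$ be the sample of one random domain, and let $M_i=\#\{l:Z_l=Z_i\}$. Define

$$w_j(z)=\mathbb E[\,1/M_1\mid Z_1=z,\ Y_1=j\,]\in[1/n,1].$$

**Theorem 3.** *Fix $n$. Suppose the pooled law of $Z$ gives zero mass to every sphere, as it does when it has a density. Then*

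$$\lim_{m\to\infty}R_{m,n}=1-\mathbb E\,\frac{\sum_jw_j(Z)\eta_j(Z)^2}{\sum_jw_j(Z)\eta_j(Z)}\ \le\ \frac{R^*(n+1-R^*)}{1+(n-1)R^*}.\tag{7}$$

*For $c=2$, the limit is at most*

$$\frac{(n+1)R^*(1-R^*)}{1+(n-1)R^*}.\tag{8}$$

*The bound (8) is attained for every $R^*\le1/2$, and the bound in (7) is approached as $c\to\infty$. Both happen in environments whose class priors are independent of their class-conditional distributions.*

The proof is in Appendix C. The independence of cause and mechanism that motivates MDA therefore does not improve these bounds.

If the domains have no atoms, then $w\equiv1$ and the classical limit returns. Theorem 2 shows that this convergence is not uniform. Table 1 evaluates both bounds. The synthetic experiments of Hu et al. use $n=150$ in their base setting.

**Table 1: Worst-case error (%) of 1NN for two classes and $R^*=1\%$**

| Instances per domain $n$ | 1 | 10 | 150 | 1000 |
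|---|---|---|---|---|
| Fixed environment, $m\to\infty$, by (8) | 2.0 | 10.0 | 60.0 | 90.2 |
| Any fixed $m$, constant posterior, $q\ge2$, by (5) | 2.0 | 10.4 | 77.3 | 99.0 |

## 4 LEARNING THEORY ANALYSIS OF MDA

### 4.1 LOWER BOUND

The extremal examples above have uninformative features. We now show that the failure persists when the classes are well separated, the domains are nearly identical in the RKHS, and MDA learns the transformation itself.

We first recall MDA. Let $\phi$ be the feature map of the Gaussian kernel $k_\sigma(x,x')=\exp(-(x-x')^2/2\sigma^2)$. Let $\hat\mu_j^s$ be the mean of $\phi$ over class $j$ in source sample $s$. The class representative $\hat u_j$ is a convex combination of $\hat\mu_j^1,\dots,\hat\mu_j^m$.

Let $\mathbf G$ be the average of the rank-one operators $(\hat\mu_j^s-\hat\mu_j^{s'})^{\otimes2}$ over classes and pairs of domains. Let $\mathbf Q$ be the average of $(\phi(x)-\hat u_y)^{\otimes2}$ over source instances $(x,y)$. MDA solves the eigenproblem

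$$(\beta\mathbf F+(1-\beta)\mathbf P)h=\lambda(\gamma\mathbf G+\alpha\mathbf Q+\mathbf I)h,$$

where $\mathbf F$ and $\mathbf P$ measure between-class scatter. For two classes, both are positive multiples of $(\hat u_2-\hat u_1)^{\otimes2}$. Up to scale, the only feature with a nonzero eigenvalue is then

$$h=(\mathbf I+\gamma\mathbf G+\alpha\mathbf Q)^{-1}(\hat u_2-\hat u_1).\tag{9}$$

By MDA we mean 1NN on this exact solution, without the small ridge added for numerical stability. The published algorithm also *recenters* the source and target features by their respective sample means. We allow both versions, with a target sample of size $n$.

**Definition 2 (Anchor environment).** For $0<\varepsilon,\delta<1/4$, let $I_1=[0,\delta]$ and $I_2=[1-\delta,1]$. A domain draws independent *anchors* $\xi_j\sim\mathrm{Unif}(I_j)$, has priors $(1/2,1/2)$, and has class-conditional distributions

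$$\mathbb P_j=(1-\varepsilon)\,\mathrm{Dirac}(\xi_j)+\varepsilon\,\mathrm{Unif}(I_{3-j}),\qquad j=1,2.$$

Instances from the second component are called *strays*.

The anchors idealize repeated observations of one object. Here $R^*=\varepsilon$, and thresholding at $1/2$ has error $\varepsilon$ on every domain. The average domain discrepancy is a mean squared RKHS distance between embeddings of the same class in different domains, so it is at most $\delta^2/\sigma^2$.

**Theorem 4.** *For every $H\ge1$ there is $\delta_0>0$ such that the following holds in every anchor environment with $\delta\le\delta_0$. Let $n\to\infty$ with $m=m(n)\ge2$ and $\log m/n\to0$.*

*(a) Run MDA with $\sigma\in[1/H,H]$, $\alpha,\gamma\in[0,H]$ and $\beta\in[0,1]$, selected from the source data in any way. With or without recentering, its expected target error has limit inferior at least $1-\varepsilon$.*

*(b) Fix any non-constant $h:\mathbb R\to\mathbb R^q$ whose coordinates lie in a Gaussian RKHS, with any width and any $q$. Then 1NN on $h(X)$ has $\liminf R_{m,n}\ge1/2$.*

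The proof is in Appendix D. In part (a), the training error is zero and the feature (9) has bounded norm. Hence no excess risk or generalization bound that vanishes in the regime of Hu et al. can hold for MDA's own classifier.

The learned feature is monotone on $[0,1]$, so a threshold on it would achieve error $\varepsilon$. The loss comes entirely from 1NN. Part (b) shows that a fixed Gaussian-kernel transformation cannot avoid it, even one chosen with full knowledge of the environment.

### 4.2 TOTAL VARIATION DISCREPANCY

The average domain discrepancy vanishes exactly when the class-conditional distributions agree (Hu et al., 2019, Theorem 1). By Theorem 4, no positive tolerance on it protects 1NN. A stronger distance does.

**Definition 3 (Total variation discrepancy).** For independent domains $\mathbb P,\mathbb P'$, with $\pi$ the prior of $\mathbb P$, set

$$\Psi^{tv}=\mathbb E\sum\nolimits_j\pi_j\,\mathrm{TV}(\mathbb P_j,\mathbb P_j').$$

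**Theorem 5.** *For every environment and every fixed $m\ge1$,*

$$\limsup_{n\to\infty}R_{m,n}\le R^*\Big(2-\frac c{c-1}R^*\Big)+\Psi^{tv}+\frac c{m+1}.\tag{10}$$

*The coefficient 1 of $\Psi^{tv}$ cannot be replaced by a smaller constant. For $c\le m+1$, there is an environment with $R^*=\Psi^{tv}=0$ and $R_{m,n}\ge\frac{c-1}{e(m+1)}$ for all $n$.*

The proof is in Appendix E. The first term of (10) is the classical Cover–Hart bound. So in this limit, arbitrary changes in the class priors alone cost only an additive term of order $c/m$.

### 4.3 THE NUMBER OF NEIGHBORS

Without any invariance, one can instead take a plurality vote among the $k$ nearest pooled instances.

**Theorem 6.** *Consider a deterministic sequence of triples $(m,n,k)$ with $1\le k\le mn$. The expected target error of the $k$-nearest neighbor vote tends to $R^*$ in every environment if and only if $k/n\to\infty$ and $k/(mn)\to0$.*

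The proof is in Appendix F. For $n=1$ these are the conditions of Stone (1977). In DG, the number of neighbors must be large compared with an entire source sample.

## 5 CONCLUSION

We determined the worst-case error of 1NN under the sampling model of DG, both at finite $m$ for constant posteriors and in the limit of many domains. The Cover–Hart factor grows with the number of instances per domain, and neither class separation nor a small kernel discrepancy prevents 1NN from failing. Guarantees for MDA therefore require a stronger assumption or a different final classifier. These are worst-case results, and we do not claim that they explain the errors on any particular benchmark. Upper bounds for a transformation learned on the same instances that 1NN searches remain open.

## References

Blanchard, G., Lee, G., and Scott, C. (2011). Generalizing from several related classification tasks to a new unlabeled sample. *NIPS*.

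Blanchard, G., Deshmukh, A. A., Dogan, U., Lee, G., and Scott, C. (2021). Domain generalization by marginal transfer learning. *JMLR*, 22. arXiv:1711.07910.

Bleakley, K. and Ramdas, A. (2026). Extreme classification: beating chance with one training example from each class. arXiv:2609.20897.

Border, K. C. (1991). Implementation of reduced form auctions: a geometric approach. *Econometrica*, 59:1175–1187.

Chaudhuri, K. and Dasgupta, S. (2014). Rates of convergence for nearest neighbor classification. *NIPS*.

Cover, T. M. and Hart, P. E. (1967). Nearest neighbor pattern classification. *IEEE Trans. Inf. Theory*, 13:21–27.

Dasgupta, S. and So, G. (2024). Online consistency of the nearest neighbor rule. *NeurIPS*. arXiv:2410.23644.

Devroye, L. (1981). On the inequality of Cover and Hart in nearest neighbor discrimination. *IEEE TPAMI*, 3:75–78.

Ghifary, M., Balduzzi, D., Kleijn, W. B., and Zhang, M. (2017). Scatter component analysis: a unified framework for domain adaptation and domain generalization. *IEEE TPAMI*, 39:1414–1430.

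Hoffman, E. B., Sen, P. K., and Weinberg, C. R. (2001). Within-cluster resampling. *Biometrika*, 88:1121–1134.

Holst, M. and Irle, A. (2001). Nearest neighbor classification with dependent training sequences. *Ann. Statist.*, 29:1424–1442.

Hu, S., Zhang, K., Chen, Z., and Chan, L. (2019). Domain generalization via multidomain discriminant analysis. *UAI*. arXiv:1907.11216.

Kpotufe, S. and Martinet, G. (2018). Marginal singularity, and the benefits of labels in covariate-shift. arXiv:1803.01833.

Kulkarni, S. R. and Posner, S. E. (1995). Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Trans. Inf. Theory*, 41:1028–1039.

Li, Y., Gong, M., Tian, X., Liu, T., and Tao, D. (2018). Domain generalization via conditional invariant representations. *AAAI*.

Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press.

Muandet, K., Balduzzi, D., and Schölkopf, B. (2013). Domain generalization via invariant feature representation. *ICML*.

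Rimanic, L., Renggli, C., Li, B., and Zhang, C. (2020). On convergence of nearest neighbor classifiers over feature transformations. arXiv:2010.07765.

Shalev-Shwartz, S. and Ben-David, S. (2014). *Understanding Machine Learning*. Cambridge University Press.

Shapley, L. S. (1971). Cores of convex games. *Int. J. Game Theory*, 1:11–26.

Shimizu, Y. (2024). Nonparametric regression under cluster sampling. arXiv:2403.04766.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.*, 5:595–620.

# Appendix

## A Proof of Theorem 1

Fix $z$ in the given set, put $p=\eta(z)$, and let $D_0$ be the closed ball of radius $r$ around $z$. Every neighborhood $D\subseteq D_0$ and every $A\subseteq\mathcal Y$ satisfy

$$\bar{\mathbb P}(D,A)\ge(p(A)-\omega)_+\,\bar{\mathbb P}(D).$$

Also $b(D_0)\ge\bar{\mathbb P}(D_0)$. With $\zeta(z)=(1-\bar{\mathbb P}(D_0))^m$, Lemmas 1 and 2 give

$$\Pr(\hat Y(z)\in A)\ge(p(A)-\omega)_+^n\,(1-\zeta(z))\ge p(A)^n-n\omega-\zeta(z).\tag{11}$$

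Apply (11) to $A_t=\{j:p_j>t\}$ and integrate over $t\in[0,1]$. The left side becomes $\mathbb E\,p_{\hat Y(z)}$, which is the accuracy at $z$. On the right, $\int_0^1p(A_t)^n\,dt=\mathbb E\min_ip_{Y_i}$. So the error at $z$ is at most $\Phi_n(p)+n\omega+\zeta(z)$.

If the cells have pooled masses $a_1,\dots,a_N$, then

$$\mathbb E\,\zeta(Z)\le\sum\nolimits_ia_i(1-a_i)^m\le\frac N{em},$$

as in Shalev-Shwartz and Ben-David (2014, Lemma 19.2). This proves (3). For constant $\eta$, take $D_0$ to be the whole space, so that (11) holds with $\omega=\zeta=0$.

Now let $\ell=1-\max_jp_j$. All $n$ labels equal a given most probable class with probability $(1-\ell)^n$. Hence $1-\Phi_n(p)\ge(1-\ell)^{n+1}$, and Jensen's inequality gives (4).

For $c=2$ we have $1-\Phi_n(p)=\ell+(1-2\ell)(1-\ell)^n$. The last product is convex on $[0,1/2]$, because both factors are nonnegative, decreasing and convex. Jensen's inequality gives (5). ∎

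## B Proof of Theorem 2

By (11) with $\omega=\zeta=0$, every law of $\hat Y(Z)$ belongs to the closed set (6).

For the converse we use a theorem of Shapley (1971). Let $f$ be a supermodular set function with $f(\emptyset)=0$ and $f(\mathcal Y)=1$. Then every vector $\rho$ of total mass one with $\rho(A)\ge f(A)$ for all $A$ is a mixture, over rankings $\mathrm{rk}$ of $\mathcal Y$, of the vectors with coordinates

$$f(\{i:\mathrm{rk}(i)\le\mathrm{rk}(j)\})-f(\{i:\mathrm{rk}(i)<\mathrm{rk}(j)\}),\qquad j\in\mathcal Y.$$

The function $f(A)=p(A)^n$ is supermodular because $t\mapsto t^n$ is convex. Its vector for a ranking is the law of the label of largest rank among $n$ independent draws from $p$. So every $\rho$ in (6) is the law of that label under some independent random ranking, with ranks in $\{1,\dots,c\}$.

**Construction in the plane.** Choose $L$ unit vectors $v_1,\dots,v_L$ in a plane whose pairwise distances are positive and distinct. Define the sites

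$$x_{a,l}=(1-l\delta)v_a,\qquad 1\le a\le L,\quad 0\le l<L.$$

For small $\delta>0$ they have two properties.

1. If $\|v_a-v_{a^0}\|<\|v_{a'}-v_{a^0}\|$, then every site on ray $a^0$ is strictly closer to every site on ray $a$ than to any site on ray $a'$.
2. For $a\ne a^0$, the distance $\|x_{a,l}-x_{a^0,l^0}\|$ strictly decreases in $l$.

The first follows by continuity. For the second, the derivative of $\|tv_a-t^0v_{a^0}\|^2$ in $t$ is $2(t-t^0\langle v_a,v_{a^0}\rangle)$, which is positive for $t,t^0$ near 1.

A domain draws, independently, a uniform ray $a$, a uniform offset $K\in\{0,\dots,L-1\}$, and the random ranking. It gives class $j$ prior $p_j$ and places it at the site $x_{a,\,(K+\mathrm{rk}(j))\bmod L}$. Under $\bar{\mathbb P}$ every class is uniform on the sites, so $\eta\equiv p$.

Consider the event that the $m+1$ domains have distinct rays and all satisfy $K+c<L$. It is independent of the labels and rankings, and its probability tends to 1 as $L\to\infty$. On this event, property 1 shows that the rays alone determine which source contains the nearest neighbor. Property 2 shows that the neighbor carries the label of largest rank in that source's sample. Thus the law of $\hat Y(Z)$ tends to $\rho$.

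Since $\eta$ is constant, $Y$ is independent of $\hat Y(Z)$, and the error tends to $1-\sum_jp_j\rho_j$. Giving larger ranks to less probable classes makes this equal to $\Phi_n(p)$.

**Construction on the line.** Use that same ranking, and place class $j$ at $3^{(K+\mathrm{rk}(j))\bmod L}$. Consider the event that all $m+1$ offsets satisfy $K+c<L$, any two differ by more than $c$, and the target's offset is not the smallest. Its probability tends to $m/(m+1)$.

The point $3^l$ is strictly closer to every smaller site than to any larger site. On the event, the nearest neighbor therefore belongs to the source with the largest offset below the target's, and it has the largest rank in that sample. The conditional error is $\Phi_n(p)$.

**Densities.** Both constructions use finitely many strict distance comparisons. We may therefore replace each site by the uniform distribution on a sufficiently small ball in $\mathbb R^q$. This preserves the comparisons and keeps $\eta\equiv p$. ∎

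## C Proof of Theorem 3

**The limit.** Let $\nu$ be the pooled law of $Z$, and take the source samples as blocks. Since spheres are null, every neighborhood is a ball up to a null set. Define the measures

$$\Lambda_j(B)=\mathbb E\sum_{i=1}^n\frac{\mathbf 1\{Z_i\in B,\ Y_i=j\}}{M_i}=n\int_Bw_j\eta_j\,d\nu,$$

$$\Gamma_\delta(B)=\mathbb E\sum_{i=1}^n\mathbf 1\{Z_i\in B,\text{ and }0<\|Z_l-Z_i\|\le\delta\text{ for some }l\}.$$

The measure $\Gamma_\delta$ has a density $g_\delta\le n$ with respect to $\nu$. As $\delta\downarrow0$ along a sequence, these measures decrease and their total mass tends to zero. Hence $g_\delta\downarrow0$ almost everywhere.

For a ball $B$ around the query with diameter at most $\delta$, we claim

$$|b(B,j)-\Lambda_j(B)|\le\Gamma_\delta(B).\tag{12}$$

To see this, condition on the sample but not on its marks. Compare the sum defining $\Lambda_j(B)$ with the conditional probability that the first instance lies in $B$ and has label $j$. If the sample occupies at most one location in $B$, the two are equal. Otherwise both lie between zero and the number of instances in $B$, and each of those instances is counted in $\Gamma_\delta(B)$. Taking expectations proves (12).

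Divide (12) by $\nu(B)$, apply the differentiation theorem, and then let $\delta\downarrow0$. For almost every $z$, as $B$ shrinks to $z$,

$$\frac{b(B,j)}{\nu(B)}\to nw_j(z)\eta_j(z),\qquad\text{so}\qquad\frac{b(B,j)}{b(B)}\to\tilde\eta_j(z):=\frac{w_j(z)\eta_j(z)}{\sum_iw_i(z)\eta_i(z)}.$$

Lemma 1 with a small ball $D_0$ gives $\liminf_m\Pr(\hat Y(z)=j)\ge\tilde\eta_j(z)$ for every $j$. Both the probabilities and the $\tilde\eta_j(z)$ sum to one, so $\Pr(\hat Y(z)=j)\to\tilde\eta_j(z)$. Dominated convergence gives the formula in (7).

**The bounds.** Let $\ell=1-\max_j\eta_j(z)$. Since $w_j\in[1/n,1]$, a most probable class has $\tilde\eta$-probability at least $(1-\ell)/(1+(n-1)\ell)$. The limiting accuracy at $z$ is therefore at least

$$\frac{(1-\ell)^2}{1+(n-1)\ell}\quad\text{in general},\qquad\frac{(1-\ell)^2+n\ell^2}{1+(n-1)\ell}\quad\text{for }c=2.$$

Both expressions are convex in $\ell$, because $(x,y)\mapsto x^2/y$ is convex for $y>0$. Jensen's inequality gives (7) and (8).

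**Sharpness.** Let $\mathbb P_1$ be a point mass at a uniform point of $[0,1]^q$, and let $\mathbb P_j$ be uniform on $[0,1]^q$ for $j\ge2$. Fix $R\le1-1/c$. Independently, concentrate the prior on class 1 with probability $1-R$, and on each other class with probability $R/(c-1)$.

Then $R^*=R$, $w_1=1/n$, and $w_j=1$ for $j\ge2$. The limiting accuracy is

$$\frac{(1-R)^2+nR^2/(c-1)}{1+(n-1)R}.$$

Taking $c=2$ and $c\to\infty$ proves the two claims. ∎

## D Proof of Theorem 4

The number $N$ of source strays in a given interval $I_j$ is binomial with parameters $mn$ and $\varepsilon/2$. Hence

$$\mathbb E\,\frac m{N+1}\le\frac{2m}{(mn+1)\varepsilon}\le\frac2{n\varepsilon}.\tag{13}$$

Given $N$, these strays and the $m$ source anchors in $I_j$ are i.i.d. uniform on $I_j$.

**Part (a), step 1: the learned feature is monotone.** Constants in $O(\cdot)$ depend only on $H$. We have $\|\phi(x)-\phi(x')\|\le H|x-x'|$, and consequently $|f'(x)|\le H\|f\|$ for $f$ in the RKHS.

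Put $v=\phi(1)-\phi(0)$, so that $\|v\|^2\le2$. Every source feature $\phi(x)$ is within $H\delta$ of $\phi(0)$ or $\phi(1)$. So each difference vector appearing in $\mathbf G$ or $\mathbf Q$ equals $tv+O(\delta)$ for some $|t|\le1$. In operator norm,

$$\gamma\mathbf G+\alpha\mathbf Q=\kappa\,v^{\otimes2}+O(\delta)\qquad\text{for some }\kappa\in[0,2H].$$

Similarly, $\hat u_2-\hat u_1=(t_2-t_1)v+O(\delta)$. Here $t_j$ is a convex combination, over the sources, of the fraction of class $j$ lying in $I_2$.

Since $\log m/n\to0$, Hoeffding's inequality and a union bound show that the frequencies of the four pairs (interval, label) converge in probability, uniformly over the sources. Thus, with probability tending to one, every source contains both classes and $t_2-t_1\in[1/2,1]$. This uses $1-2\varepsilon>1/2$. We work on that event.

The operators $\mathbf I+\gamma\mathbf G+\alpha\mathbf Q$ and $\mathbf I+\kappa v^{\otimes2}$ both dominate $\mathbf I$, so their inverses differ by $O(\delta)$. By (9),

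$$h=av+O(\delta),\qquad a=\frac{t_2-t_1}{1+\kappa\|v\|^2}\in\Big[\frac1{2+8H},\,1\Big].$$

As a function on $[0,1]$, $v$ has derivative

$$v'(x)=\frac{(1-x)k_\sigma(1,x)+x\,k_\sigma(0,x)}{\sigma^2}\in\big[H^{-2}e^{-H^2/2},\,H^2\big].$$

So for small $\delta_0$, the derivative $h'$ lies between two positive constants on $[0,1]$, simultaneously for all allowed hyper-parameters.

An affine change of $h$ does not affect the classifier. We may therefore assume $h(0)=0$, $h(1)=1$, and $1/C\le h'\le C$ on $[0,1]$, where $C$ depends only on $H$. Decrease $\delta_0$ so that $C\delta_0\le1/20$.

**Step 2: the source anchors are enclosed by strays.** The $N$ strays in $I_1$ have label 2 and cut $I_1$ into $N+1$ gaps. Let $J$ be the union of the gaps that contain a source anchor.

Given $N$, the gap containing a given anchor has expected length $2\delta/(N+2)$. It is an end gap with probability at most $2/(N+1)$. By (13),

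$$\mathbb E\,|J|/\delta\le\frac4{n\varepsilon},\qquad\Pr(\text{some anchor lies in an end gap})\le\frac4{n\varepsilon}.\tag{14}$$

Suppose no anchor lies in an end gap, and consider a query value $y\le1/4$. Since $h(I_1)\subseteq[0,1/20]$ and $h(I_2)\subseteq[19/20,1]$, its nearest source feature comes from $I_1$. By monotonicity, that feature can belong to an anchor only if $y\in h(J)$. Otherwise the prediction is 2.

**Step 3: the target anchor is misclassified.** Consider a target instance located at the target anchor $\xi_1^0$. Its label is 1. Without recentering, its query value is $y=h(\xi_1^0)\le1/20$. Given the source data, this lies in $h(J)$ with probability $|J|/\delta$.

With recentering, the query value is effectively $y=h(\xi_1^0)-\bar h^0+\bar h$, where $\bar h^0$ and $\bar h$ are the target and source sample means of $h$. Condition on the source data and on all target randomness except the value of $\xi_1^0$. Then

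$$y=(1-f)\,h(\xi_1^0)+\text{constant},$$

where $f$ is the fraction of target instances located at that anchor.

With probability tending to one, the fractions of source and of target instances in $I_1$ are both within $1/20$ of $1/2$. This event does not depend on $\xi_1^0$. On it, both sample means are within $1/10$ of $1/2$, so $y\le1/4$. Also $1-f\ge1/3$, so $y$ has conditional density at most $3C/\delta$. Since $|h(J)|\le C|J|$, the conditional probability that $y\in h(J)$ is at most $3C^2|J|/\delta$.

In both versions, (14) shows that the instance is misclassified with probability tending to one. The reflected argument applies to $\xi_2^0$. The two anchors carry target mass $1-\varepsilon$, which proves (a).

**Part (b).** Functions in a Gaussian RKHS are real analytic. For a test point $x_0$, the function $x\mapsto\|h(x)-h(x_0)\|^2$ is analytic and non-constant, so its level sets are countable. Distinct source locations therefore have distinct distances to the query almost surely.

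By exchangeability, the nearest of the anchors and strays in a given interval is an anchor with probability $\mathbb E[m/(m+N)]\le2/(n\varepsilon)$. So, with probability tending to one, 1NN returns the label of the nearest stray.

Under the pooled law, put $a_j(z)=\Pr(X\in I_j\mid h(X)=z)$. Given their number, which tends to infinity in probability, the strays are an i.i.d. sample. They have the pooled feature marginal and posterior $(a_2,a_1)$. By (1) and Lemma 1 with single instances as blocks, the nearest stray has label $j$ with limiting probability $a_{3-j}(z)$.

The test posterior is $\eta_j=(1-\varepsilon)a_j+\varepsilon a_{3-j}$. Since $a_1+a_2=1$, the accuracy tends to

$$\mathbb E\sum\nolimits_j\eta_ja_{3-j}=\varepsilon+2(1-2\varepsilon)\,\mathbb E[a_1a_2]\le\tfrac12.\qquad∎$$

## E Proof of Theorem 5

Condition on $\mathbb P^0,\dots,\mathbb P^m$ and on one more independent domain $\mathbb P'$. Let $\nu$ be the sum of all their class-conditional distributions. With respect to $\nu$, let $V_j^s$ be the density of $\pi_j^s\mathbb P_j^s$, and let $g_j$ be the density of $\mathbb P_j'$. Put $T_j=\sum_{s=0}^mV_j^s$ and $T=\sum_jT_j$. Ratios with denominator zero are read as zero.

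Let block $i$ consist of the $i$th instance of every source. Conditionally, these $n$ blocks are i.i.d. With $S=\sum_{s=1}^m\mathbb P^s$, we have

$$b(D)\le S(D),\qquad b(D,j)\ge S(D,j)\,(1-S(D)).$$

The second bound comes from the event that exactly one instance lies in $D$ and has label $j$. By (1) and Lemma 1, for $\nu$-almost every $z$,

$$\liminf_{n\to\infty}\Pr(\hat Y(z)=j)\ge\frac{T_j-V_j^0}{\sum_i(T_i-V_i^0)}\ge\frac{T_j-V_j^0}T.$$

This is trivial where the source density vanishes. Fatou's lemma, applied also to the draw of the domains, gives

$$\liminf_{n\to\infty}(1-R_{m,n})\ge\mathbb E\int\sum_j\frac{V_j^0T_j}T\,d\nu-\mathbb E\int\sum_j\frac{(V_j^0)^2}T\,d\nu=:(I)-(II).$$

**Bound of term (I).** By exchangeability of the $m+1$ domains,

$$(I)=\mathbb E\int\sum_j\Big(\frac{T_j}T\Big)^2\frac{T\,d\nu}{m+1}.$$

Let $j^*(z)$ be the pooled Bayes label, and put $\ell=1-T_{j^*}/T$. By Cauchy–Schwarz, the sum is at least $(1-\ell)^2+\ell^2/(c-1)$. The measure $T\,d\nu/(m+1)$ has mass one, and the expected integral of $\ell$ against it is $R^*$. Jensen's inequality gives

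$$(I)\ge1-R^*\Big(2-\frac c{c-1}R^*\Big).$$

**Bound of term (II).** We have $V_j^0\le g_j+(V_j^0-\pi_j^0g_j)_+$ and $V_j^0\le T$. Using exchangeability once more,

$$(II)\le\mathbb E\sum_j\int g_j\frac{V_j^0}T\,d\nu+\Psi^{tv}=\frac1{m+1}\,\mathbb E\sum_j\int g_j\frac{T_j}T\,d\nu+\Psi^{tv}\le\frac c{m+1}+\Psi^{tv}.$$

This proves (10).

**Sharpness.** The anchor environment has $R^*=\varepsilon$ and $\Psi^{tv}=1-\varepsilon$. Steps 2 and 3 of Appendix D, applied to $h(x)=x$, give $\liminf_nR_{m,n}\ge1-\varepsilon$ for every $m$. Taking $\varepsilon$ small and $m$ large rules out any coefficient below 1.

For the last claim, place the classes at $c$ fixed distinct points. Let each domain contain a single class, equal to $j$ with probability $1/(m+1)$ for each $j<c$. The target's class is missing from all sources with probability at least

$$\frac{c-1}{m+1}\Big(1-\frac1{m+1}\Big)^m\ge\frac{c-1}{e(m+1)}.\qquad∎$$

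## F Proof of Theorem 6

**Sufficiency.** We adapt the ball-counting argument of Chaudhuri and Dasgupta (2014). Fix a point $z$ at which (1) holds for $\bar{\mathbb P}$, and choose a neighborhood $D$ of pooled mass $k/(mn)$.

The number $N_j$ of instances in $D$ with label $j$ is a sum of $m$ independent variables in $[0,n]$. Its mean is $k\,\bar{\mathbb P}(D,j)/\bar{\mathbb P}(D)$, so its variance is at most $nk=o(k^2)$. Hence $N_j/k\to\eta_j(z)$ in probability.

The instances in $D$ are the nearest $\sum_jN_j$ instances. Each label count among the nearest $k$ therefore differs from $N_j$ by at most $|k-\sum_jN_j|$, which is $o(k)$ in probability. So the vote selects a maximizer of $\eta(z)$ with probability tending to one. Dominated convergence finishes the proof.

**Necessity.** Suppose $k/n\le K$ along a subsequence, for some integer $K$. Let each domain be a point mass at $(\xi,y)$, where $\xi$ is uniform on $[0,1]^q$. Independently of $\xi$, let $y$ be 2 with probability $1/3$ and 1 otherwise. Then $R^*=1/3$. The $k$ neighbors come from the $\lceil k/n\rceil\le K$ nearest domains. These all have label 2 with probability at least $3^{-K}$, so the error is at least $1/3+3^{-K-1}$.

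Suppose instead that $k/(mn)\ge a>0$ along a subsequence. Let all domains be equal, with classes 1 and 2 at two distinct points and $\pi_2=a/4$. Then $R^*=0$. Predicting class 2 requires at least $k/2$ training instances of that class. By Markov's inequality this has probability at most $1/2$, so the error is at least $a/8$. ∎

## G Related Work

The case $n=1$ of our bounds is classical. The inequality is due to Cover and Hart (1967), whose extremal examples also have constant posteriors. Stone (1977) and Devroye (1981) removed the continuity assumptions, and we follow the standard use of differentiation of measures in that literature.

The closest work on dependent samples is Holst and Irle (2001). For a class of models that includes hidden Markov models, they recover the i.i.d. limit when the features have densities, and they show that tie-breaking matters for discrete features. The atomless case of Theorem 3 agrees with their finding. Kulkarni and Posner (1995) allow arbitrary features with conditionally independent labels. Dasgupta and So (2024) treat noiseless online prediction, and geometric spacing like that in our construction on the line appears in their worst-case example. Shimizu (2024) studies kernel regression under cluster sampling, assuming errors with mean zero given all covariates of the cluster. That assumption excludes the effect studied here. We know of no earlier Cover–Hart bound with a sharp dependence on the group size.

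The weights $1/M_i$ in Theorem 3 resemble the inverse cluster sizes used in biostatistics when cluster size is informative (Hoffman et al., 2001). The inequalities (6), written for complements, are those that characterize symmetric reduced-form auctions with $n$ bidders (Border, 1991). What is new here is that they characterize the nearest neighbor among $mn$ dependent instances, for every $m$.

Blanchard et al. (2011, 2021) develop the learning theory of DG for function classes of bounded complexity. Nearest neighbor rules have been analyzed under covariate shift (Kpotufe and Martinet, 2018) and on transformed i.i.d. features (Rimanic et al., 2020). Bleakley and Ramdas (2026) show that 1NN can be worse than chance with one training example per class. In Theorem 4, by contrast, the failure appears as the sample grows.
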